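# SHARP CONVERGENCE RATES OF FIXED POINT ICA WITH SYMMETRIC ORTHOGONALIZATION UNDER RANDOM PERTURBATION AND SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fixed point ICA algorithm with symmetric orthogonalization is known to increase a convex contrast monotonically. We ask how fast its iterates converge, for a fixed number $p$ of sources. For $p\ge3$ they may fail to converge, even for a smooth, strongly convex contrast. We therefore add to a normalized convex contrast one linear term, drawn uniformly from a ball of radius $\sigma$. The probability that some trajectory has asymptotic contraction factor above $1-\lambda$ is then $O(\min\{1,\lambda^2\sigma^{-\gamma}\})$. Here $\gamma=d+1$ for general convex contrasts, $\gamma=2+(d-1)/(\ell-1)$ for $C^\ell$ contrasts with $\ell\ge2$, and $d=p(p-1)/2$. For small $\sigma$ this order is attained, and no other distribution on the ball does better. We also treat unperturbed contrasts built from $N$ i.i.d. samples and an analytic, nonquadratic, convex nonlinearity. Under growth, moment and density conditions, the factor is at most $1-N^{-1/2-\delta}$ with probability tending to one, for every $\delta>0$. The exponent $1/2$ is optimal.

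*Index Terms—* Independent Component Analysis, Symmetric Orthogonalization, Fixed Point Algorithms, Convergence Rate, Smoothed Analysis

## 1. INTRODUCTION

Fixed point algorithms have been standard in Independent Component Analysis (ICA) since [2]. Regalia and Kofidis [3] established their monotonicity for a single source. Erdogan [1, Theorem 4] extended this to simultaneous extraction with symmetric orthogonalization, for a differentiable convex contrast with full-rank gradient. His argument proves that the contrast values converge. It gives no rate and does not control the matrices themselves.

Journée et al. [4] removed the differentiability and rank assumptions, and bounded the best first-order optimality gap in $k$ steps by $O(1/k)$. For analytic costs, Łojasiewicz arguments give convergence of the iterates under suitable descent conditions [5]. The closest result known to us is that of Hu and Ye [6]. They prove linear convergence of a corrected polar iteration for generic tensor approximation problems, but do not estimate how often the contraction factor is close to one. Wei [7] studies symmetric FastICA near separating matrices, and Jin [8] determines the local maxima of the entrywise fourth-power contrast.

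In this article, we obtain three results.

- Under the hypotheses of [1], the iterates need not converge when $p\ge3$ (Theorem 1). Any general rate must therefore exclude some contrasts.
- After one small random linear perturbation, we determine up to constants the worst-case tail of the contraction factor. This is done for all normalized convex contrasts and for each finite order of smoothness (Theorem 2).
- For analytic sample contrasts satisfying the conditions of Section 3.5, no perturbation is needed. The rate exponent $1/2$ is the same in every dimension (Theorem 3).

The rates are asymptotic and cover every initial point. The constants depend on $p$, and the limits are stationary points that need not separate the sources.

It is classical that generic perturbations remove degeneracy; our contribution is the exact order. We borrow the proximal parametrization from Drusvyatskiy and Lewis [9], polynomial approximation on small cubes from Yomdin [10], and the Kac–Rice method [11]. The viewpoint is that of smoothed analysis [12], which Cortild and Cartis [13] apply to convex and gradient-dominated problems.

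## 2. ICA (BSS) SETUP

As in [1], the whitened mixtures are $\mathbf x(t)=\mathbf C\mathbf s(t)\in\mathbb R^p$, where $p\ge2$, $\mathbf C$ is orthogonal and the sources are independent. A separator is sought by maximizing a convex contrast $\mathcal J:\mathbb R^{p\times p}\to\mathbb R$ over the orthogonal group $O(p)$, whose dimension is $d=p(p-1)/2$. The algorithm is

$$\Theta_{k+1}=\mathcal M_O(\Delta_k),\qquad \Delta_k\in\partial\mathcal J(\Theta_k),\tag{1}$$

where $\mathcal M_O(\Delta)=UV^T$ for a singular value decomposition $\Delta=U\Sigma V^T$. A *trajectory* may use any start in $O(p)$, any subgradients and any decompositions. We set

$$\rho(\mathcal J)=\sup_{\text{trajectories}}\ \limsup_{k\to\infty}\|\Theta_k-\Theta_\infty\|^{1/k},$$

with $\rho(\mathcal J)=1$ if some trajectory has no limit $\Theta_\infty$.

We use the following notation.

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The space of skew-symmetric matrices is $\mathfrak{so}(p)$.
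- The *residual* of $\Delta\in\partial\mathcal J(\Theta)$ is $r=\|\operatorname{skew}(\Delta\Theta^T)\|$. The point $\Theta$ is *critical* if $r=0$ for some such $\Delta$. It is *stationary* if $\Delta=S\Theta$ for some such $\Delta$ and some symmetric $S\succeq0$. For full-rank $\Delta$ this is the condition of [1, Theorem 3].
- For a $C^2$ contrast, $G(\Theta)$ and $H(\Theta)$ are the gradient and Hessian at $0$ of $\Omega\mapsto\mathcal J(e^\Omega\Theta)$ on $\mathfrak{so}(p)$. Thus $r=\|G\|$. Singular values are written $\mu_1\ge\dots\ge\mu_d$.

Let $\mathcal C_1$ consist of the convex contrasts whose subgradients on $O(p)$ have spectral norm at most $1$. For an integer $\ell\ge2$, let $\mathcal C_\ell$ consist of the $C^\ell$ members of $\mathcal C_1$ whose derivatives of orders $2,\dots,\ell$ have norm at most $1$ on $O(p)$. Put

$$\gamma_1=d+1,\qquad \gamma_\ell=2+\frac{d-1}{\ell-1}\quad(\ell\ge2).$$

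The perturbed contrast is $\mathcal J_A(\Theta)=\mathcal J(\Theta)+\langle A,\Theta\rangle$. The matrix $A$ is drawn once, from $\mathbb B_\sigma=\{\|A\|\le\sigma\}$ with $0<\sigma\le1$.

Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on $p$ and $\ell$. Where measurability is not evident, upper bounds refer to outer probability.

We use the area formula [14] in the following form. If $\Psi$ is locally Lipschitz between open sets of equal dimension and $Z$ is measurable, then
$$\int_Z|\det D\Psi|=\int\#\big(Z\cap\Psi^{-1}(A)\big)\,dA.$$

## 3. CONVERGENCE RATES OF SYMMETRICAL ICA ALGORITHMS

We first relate the rate to the conditioning of the critical points and give a nonconvergent example. We then count badly conditioned critical points and deduce the two rate theorems.

### 3.1. Critical Points and Local Rates

Call a critical point $\Theta_*$ *$\beta$-regular* if

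$$\|\Theta-\Theta_*\|\le\beta r,\qquad|\mathcal J(\Theta)-\mathcal J(\Theta_*)|\le\beta r^2\tag{2}$$

for all pairs $(\Theta,\Delta)$ with $\|\Theta-\Theta_*\|$ and $r$ sufficiently small. Call it *regular* if this holds for some $\beta$. Regular points are isolated and the critical set is compact. Hence, if all critical points are regular, there are finitely many.

**Lemma 1.** *Let $\mathcal J$ be convex, with subgradients of spectral norm at most $L$ on $O(p)$. Every trajectory, with residuals $r_k$, satisfies*

$$\mathcal J(\Theta_{k+1})-\mathcal J(\Theta_k)\ge\langle\Delta_k,\Theta_{k+1}-\Theta_k\rangle\ge r_k^2/(2L).\tag{3}$$

*Suppose that all critical points are $\beta$-regular, with $\beta\ge1/L$. Suppose also that their contrast values are distinct, or that $\mathcal J$ is strictly convex. Then every trajectory converges to a stationary point, and $\rho(\mathcal J)\le1-1/(4L\beta)$.*

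*Proof:* The first inequality in (3) is convexity, as in [1]. Write $\Delta_k=P\Theta_{k+1}$ with $P\succeq0$, and put $D=\Theta_{k+1}-\Theta_k$. Orthogonality gives $\langle\Delta_k,D\rangle=\frac12\|P^{1/2}D\|^2$. Since $\Delta_k\Theta_k^T=P+PD\Theta_k^T$, we have $r_k^2\le\|PD\|^2\le L\|P^{1/2}D\|^2$. This proves (3).

It follows that $r_k\to0$. The accumulation points are therefore critical, and they share one contrast value. If the critical values are distinct, there is only one such point. If $\mathcal J$ is strictly convex, note that $\mathcal J(\Theta_{k+1})-\mathcal J(\Theta_k)-\langle\Delta_k,D\rangle\to0$. By compactness this forces $\Theta_{k+1}-\Theta_k\to0$, so the finite accumulation set is again one point $\Theta_*$. Passing to a subsequential limit in $\Delta_k\Theta_{k+1}^T\succeq0$ shows that $\Theta_*$ is stationary.

Put $e_k=\mathcal J(\Theta_*)-\mathcal J(\Theta_k)\ge0$. For large $k$, (2) and (3) give
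$$e_{k+1}\le\Big(1-\frac1{2L\beta}\Big)e_k,\qquad\|\Theta_k-\Theta_*\|\le\beta\sqrt{2Le_k}.$$
The bound on $\rho$ follows. □

**Lemma 2.** *Let $\mathcal J$ be convex and $C^2$, and let $\Theta_*$ be critical with $\mu=\mu_d(H(\Theta_*))>0$.*

*(a) The point $\Theta_*$ is $(2/\mu)$-regular.*

*(b) If $H(\Theta_*)\prec0$ and $\nabla\mathcal J(\Theta_*)=S\Theta_*$ with $S\succeq aI$, $a>0$, then $\rho(\mathcal J)\ge1-\mu/a$.*

*Proof:* Write $\Theta=e^\xi\Theta_*$ and $H=H(\Theta_*)$. Part (a) follows from $\|H\xi\|\ge\mu\|\xi\|$ and the expansions
$$G(\Theta)=H\xi+o(\|\xi\|),\qquad\mathcal J(\Theta)-\mathcal J(\Theta_*)=\tfrac12\langle H\xi,\xi\rangle+o(\|\xi\|^2).$$

For (b), the iteration is $C^1$ near $\Theta_*$ and fixes it. Let $\mathcal L\Omega=(S\Omega+\Omega S)/2$, so that $\mathcal L\succeq aI$. Linearizing $\operatorname{skew}(\nabla\mathcal J(\Theta_k)\Theta_{k+1}^T)=0$ shows that the derivative of the iteration is $I+\mathcal L^{-1}H$. This operator is self-adjoint for the inner product defined by $\mathcal L$.

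The form $H+\mathcal L$ is the Euclidean Hessian of $\mathcal J$ on the tangent space, so it is positive semidefinite. The eigenvalues of the derivative thus lie in $[0,1)$, and the largest is some $\nu\ge1-\mu/a$. In particular, $\Theta_*$ is attracting.

Assume $\nu>0$, since otherwise there is nothing to prove. Split $\xi=\xi_\parallel+\xi_\perp$ along the top eigenspace and its complement. In the $\mathcal L$-norm, the cone $\|\xi_\perp\|\le\|\xi_\parallel\|$ is invariant near $0$. Inside it, each step multiplies $\|\xi_\parallel\|$ by $\nu+o(1)$. Trajectories starting in the cone therefore have factor $\nu$. □

### 3.2. A Nonconvergent Example

The next construction adapts the spiral examples known for gradient flows (see [5]).

**Theorem 1.** *For every $p\ge3$ there is a strongly convex $C^\infty$ contrast, with full-rank gradient on $O(p)$, for which a trajectory of (1) accumulates on a whole circle.*

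*Proof:* Let $R_{ij}(\cdot)$ denote plane rotations. For $t\ge2$ put $\Gamma(t)=R_{12}(t)R_{23}(\arcsin(1/t))$, oriented so that $\Gamma(t)_{32}=1/t$. Let $\zeta\ge0$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. For a large $t_0$, define

$$\delta(t)=\zeta(t-t_0)e^{-t},\qquad b(t)=\Gamma(t+\delta(t))-\Gamma(t),\qquad a(t)=-\int_t^\infty\langle b,\Gamma'\rangle .$$

The functions $a,b$ and each of their derivatives are $O(e^{-\max(t,t_0)})$. For $0<\Theta_{32}<1/t_0$ set

$$Z(\Theta)=a(\tau)+\langle b(\tau),\Theta-\Gamma(\tau)\rangle,\qquad\tau=1/\Theta_{32}.$$

Extend $Z$ by $0$ for $\Theta_{32}\le0$ and by $a(t_0)$ for $\Theta_{32}\ge1/t_0$. The exponential decay makes $Z$ a $C^\infty$ function, whose $C^2$ norm on bounded sets tends to zero as $t_0\to\infty$.

Multiply $Z$ by a fixed, compactly supported cutoff equal to one near $O(p)$, and add $\frac12\|\Theta\|^2$. For large $t_0$ the resulting contrast $\mathcal J$ is strongly convex and has full-rank gradient on $O(p)$.

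Since $a'=\langle b,\Gamma'\rangle$, we have $\nabla Z(\Gamma(t))=b(t)$. Hence $\nabla\mathcal J(\Gamma(t))=\Gamma(t+\delta(t))$, which is already orthogonal. The trajectory from $\Gamma(t_0+1)$ is thus $\Gamma(t_k)$ with $t_{k+1}=t_k+e^{-t_k}$. As $t_k\to\infty$ with increments tending to zero, it accumulates at every $R_{12}(\theta)$. □

### 3.3. Nearly Degenerate Critical Points

We begin with smooth contrasts.

**Lemma 3.** *Let $\mathcal J_0$ be a $C^\ell$ function on $O(p)$, $\ell\ge2$, with gradient $G_0$ and Hessian $H_0$. Let $G,H$ be the gradient and Hessian of a random $C^2$ function, and let $0<\sigma\le1$. Put $W=1+(\|G-G_0\|+\|H-H_0\|)/\sigma$. Suppose that an event $\mathcal E$ satisfies*

$$\mathbb E\big[1_{\mathcal E}\,W^{2d}\,1\{\|G\|\le\varepsilon,\ \mu_d(H)\le\lambda\}\big]\le C_0(\varepsilon/\sigma)^d(\lambda/\sigma)\tag{4}$$

*at every $\Theta$, for all $\varepsilon,\lambda>0$. Then the probability that $\mathcal E$ holds and some critical point has $0<\mu_d(H)<\lambda$ is at most $C\lambda^2\sigma^{-\gamma_\ell}$. Here $C$ also depends on $C_0$ and on a bound for the derivatives of $\mathcal J_0$ up to order $\ell$.*

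*Proof:* We first show that, for $\tau>0$ and $h=\min\{1,\tau^{1/(\ell-1)}\}$,

$$\int_{\|G_0\|\le\tau}\ \prod_{j<d}(\mu_j(H_0)+\tau)\,d\Theta\le C(\tau/h)^{d-1}.\tag{5}$$

This is clear for $\tau\ge1$. Otherwise cover $O(p)$, in finitely many charts, by $Ch^{-d}$ cubes of side at most $h$. On one cube, let $Q$ be a Taylor polynomial of $G_0$ of degree $\ell-2$. Then $\|G_0-Q\|\le C\tau$ and $\|DG_0-DQ\|\le C\tau/h$.

Up to the chart's change of basis, $DG_0$ differs from $H_0$ by $O(\|G_0\|)$. So on the domain of integration $\mu_j(H_0)\le C(\mu_j(DQ)+\tau/h)$. The integrand is therefore at most

$$C\sum_{m=0}^{d-1}(\tau/h)^{d-1-m}\sum|m\times m\text{ minors of }DQ|.$$

Fix a minor, and freeze the $d-m$ variables that do not index its columns. By Bézout's theorem, the corresponding $m$ components of $Q$ take each value at most $\ell^m$ times at points where the minor is nonzero. By the area formula, the integral of its absolute value over $\{\|Q\|\le C\tau\}$ in the cube is at most $Ch^{d-m}\tau^m$. Each cube thus contributes at most $Ch^d(\tau/h)^{d-1}$, which proves (5).

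At a zero of $G$ we have $DG=H$. By the inverse function theorem, the number of zeros with $0<\mu_d(H)<\lambda$ is at most

$$\liminf_{\varepsilon\to0}\ C\varepsilon^{-d}\int1\{\|G\|\le\varepsilon,\ \mu_d(H)\le\lambda\}\,|\det H|\,d\Theta .$$

If $\varepsilon\le\sigma$ and the indicator is one, then
$$|\det H|\le\lambda W^{d-1}\prod_{j<d}(\mu_j(H_0)+\sigma),\qquad1+\|G_0\|/\sigma\le2W.$$
Fatou's lemma and (4) bound the expected number of these zeros on $\mathcal E$ by

$$C\lambda^2\sigma^{-d-1}\int(1+\|G_0\|/\sigma)^{-d}\prod_{j<d}(\mu_j(H_0)+\sigma)\,d\Theta .$$

Split the integral dyadically in $\|G_0\|$, and apply (5) with $\tau=2^i\sigma$, $i\ge0$. The $i$-th piece is at most $C2^{-i}\sigma^{d-1-(d-1)/(\ell-1)}$. Summing proves the lemma. □

A general convex contrast has no Hessian at many points, so it needs a different parametrization.

**Lemma 4.** *Let $\mathcal J\in\mathcal C_1$ and let $A$ be uniform on $\mathbb B_\sigma$. Almost surely, the critical points of $\mathcal J_A$ are regular and have distinct contrast values. The probability that one of them is not $(1/\lambda)$-regular is at most $C\lambda^2\sigma^{-d-1}$.*

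*Proof: Parametrization.* Cover $O(p)$ by finitely many charts $\chi(\xi)=e^\xi\Theta_0$, defined on a ball $U\subset\mathfrak{so}(p)$ so small that the singular values of $D\chi$ lie in $[\frac12,2]$. Work in one chart and put $\varphi=\mathcal J\circ\chi$. For $\Delta\in\partial\mathcal J(\chi(\xi))$ and $y=D\chi(\xi)^*\Delta$, convexity and Taylor's formula give

$$\varphi(\xi')\ge\varphi(\xi)+\langle y,\xi'-\xi\rangle-\tfrac\kappa2\|\xi'-\xi\|^2,\tag{6}$$

where $\kappa$ depends only on $p$. Thus $\varphi+\frac\kappa2\|\cdot\|^2$ is convex on $\overline U$.

Let $\xi(\eta)$ be its proximal map. This is the $1$-Lipschitz gradient of a convex function [15]. It is differentiable almost everywhere, and its derivative $P$ is symmetric with $0\preceq P\preceq I$. The set $E=\{\eta:\xi(\eta)\in U\}$ is open and lies in a ball of radius $C$.

Put $y(\eta)=\eta-(\kappa+1)\xi(\eta)$. All pairs $(\xi(\eta),y(\eta))$ with $\eta\in E$ satisfy (6). Conversely, every pair $(\xi,y)$ above arises from $\eta=y+(\kappa+1)\xi$. Define

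$$v(\eta)=y(\eta)+D\chi(\xi(\eta))^*A .$$

For a pair coming from $(\Theta,\Delta)$, the norm $\|v\|$ is within a factor $2$ of the residual for $\mathcal J_A$. Wherever $P$ exists,

$$Dv=B:=I-TP,\qquad T=(\kappa+1)I-\nabla^2_\xi\langle A,\chi\rangle,$$

and $\|T\|\le C$ for $\|A\|\le1$.

*Regularity.* Suppose that $v(\eta_*)=0$ and that $B$ exists and is invertible at $\eta_*$. For $\eta$ near $\eta_*$,
$$\|v(\eta)-B(\eta-\eta_*)\|\le\tfrac13\|B(\eta-\eta_*)\|.$$
Hence $\|\eta-\eta_*\|\le\frac32\|B^{-1}\|\|v(\eta)\|$, and $\|v\|\le2\|v(\eta)\|$ along the segment $[\eta_*,\eta]$.

Inequality (6) also holds for $\mathcal J_A\circ\chi$, with $v$ in place of $y$ and a larger $\kappa$. Apply it in both directions on a subdivision of the segment, and let the mesh tend to zero. The contrast values at the two ends then differ by at most $2\|v(\eta)\|\|\eta-\eta_*\|$. Since $\eta$ is a continuous function of $(\xi,v)$, the critical point is $C\|B^{-1}\|$-regular.

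For symmetric $S$, let $\Psi(\eta,S)$ be the unique $A$ satisfying $v(\eta)=0$ and $\operatorname{sym}(A\chi^T)=S$. This is a locally Lipschitz map between open sets of dimension $p^2$. Each critical point of $\mathcal J_A$ in the chart gives a preimage of $A$.

The left sides of the two defining equations depend on $A$ through a linear isomorphism of bounded norm and bounded inverse. Differentiating the equations shows that this isomorphism times $D\Psi$ is block triangular, with diagonal blocks $-B$ and $I$. Hence $|\det D\Psi|\le C|\det B|$ wherever $P$ exists. By the area formula, for almost every $A$ the matrix $B$ exists and is invertible at all preimages. So all critical points are regular.

*Tail bound.* We may assume $\lambda\le c$. A point that is not $(1/\lambda)$-regular has $\|B^{-1}\|\ge c/\lambda$. The symmetric matrix $\tilde B=I-P^{1/2}TP^{1/2}$ satisfies

$$\det\tilde B=\det B,\qquad B^{-1}=I+TP^{1/2}\tilde B^{-1}P^{1/2}.$$

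Therefore $\tilde B$ has an eigenvalue in $[-C\lambda,C\lambda]$, and $|\det B|\le C\lambda$.

Fix $\eta$ and replace $S$ by $S+tI$. This replaces $A$ by $A+t\chi$. It replaces $T$ by $T+tD\chi^*D\chi$, as one sees by differentiating $\|\chi\|^2=p$ twice. Each ordered eigenvalue of $\tilde B$ is then a nonincreasing Lipschitz function of $t$. Almost everywhere, its derivative is $-\|D\chi P^{1/2}u\|^2$ for a unit eigenvector $u$.

If the eigenvalue is at most $\frac12$ and $\|A\|\le\sigma$, then $\langle TP^{1/2}u,P^{1/2}u\rangle\ge\frac12$. The derivative is then at most $-c$. So the values of $t$ with $\|A\|\le\sigma$ and an eigenvalue in $[-C\lambda,C\lambda]$ have measure at most $C\lambda$.

The traceless part of $S$ lies in a ball of radius $\sigma$ and dimension $p^2-d-1$. By the area formula, the expected number of such preimages is at most
$$C\sigma^{-p^2}\cdot\lambda\cdot\lambda\sigma^{p^2-d-1}=C\lambda^2\sigma^{-d-1}.$$

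*Distinct values.* For an integer $n$, consider the matrices $A$ having two regular critical points $\Theta_1\ne\Theta_2$ of equal value, for which (2) holds with $\beta=n$ whenever the distance and residual are at most $1/n$. Choose one pair for each such $A$. Divide these matrices into finitely many classes, within which the chosen points differ by at most $1/n$.

Let $A,A'$ lie in one class, with $\delta=\|A'-A\|\le1/n$. The point $\Theta_i'$ has residual at most $\delta$ for $\mathcal J_A$. So (2) gives

$$\mathcal J_{A'}(\Theta_i')=\mathcal J_A(\Theta_i)+\langle A'-A,\Theta_i\rangle+O(n\delta^2),\qquad i=1,2.$$

Subtracting yields $\langle A'-A,\Theta_1-\Theta_2\rangle=O(n\delta^2)$. The class thus has outer density zero at each of its points, so it is null by Lebesgue's density theorem. There are only countably many classes. □

### 3.4. The Optimal Rate under a Linear Perturbation

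We can now state the main result.

**Theorem 2.** *Let $p\ge2$, let $\ell\ge1$ be an integer, and let $0<\sigma\le1$ and $0<\lambda<1$.*

*(a) Let $\mathcal J\in\mathcal C_\ell$ and let $A$ be uniform on $\mathbb B_\sigma$. Almost surely, every trajectory for $\mathcal J_A$ is monotone and converges geometrically to a stationary point of $\mathcal J_A$. Moreover,*

$$\mathbb P\{\rho(\mathcal J_A)>1-\lambda\}\le C\min\{1,\lambda^2\sigma^{-\gamma_\ell}\}.$$

*(b) Let $\sigma\le\sigma_0(p,\ell)$. For every distribution of $A$ on $\mathbb B_\sigma$, there is a $C^\infty$ contrast $\mathcal J\in\mathcal C_\ell$ with*

$$\mathbb P\{\rho(\mathcal J_A)>1-\lambda\}\ge c\min\{1,\lambda^2\sigma^{-\gamma_\ell}\}.$$

*Proof of (a):* Lemma 4 and Lemma 1, with $L=2$, give convergence. We may assume $\lambda\le\frac14$. Then $\rho>1-\lambda$ implies that some critical point is not $1/(8\lambda)$-regular. For $\ell=1$, Lemma 4 finishes the proof.

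Let $\ell\ge2$. Regularity forces $H$ to be invertible at each critical point. By Lemma 2(a), it suffices to bound the probability that some critical point has $0<\mu_d(H)<16\lambda$. We verify (4) with $\mathcal J_0=\mathcal J$ and $\mathcal E$ the whole space.

Here $W\le C$. The matrix $A\Theta^T$ is uniform on $\mathbb B_\sigma$. Write it as $\Omega+tI+S_0$, with $\Omega$ skew and $S_0$ symmetric and traceless. Then $G=G_0+\Omega$, and $H$ is $-tI$ plus an operator depending only on $S_0$. For each $S_0$, the condition $\mu_d(H)\le\lambda$ confines $t$ to a set of measure at most $2d\lambda$. The left side of (4) is therefore at most $C\sigma^{-p^2}\varepsilon^d\lambda\sigma^{p^2-d-1}$, and Lemma 3 applies.

*Proof of (b):* Since $\mathcal C_2\subset\mathcal C_1$ and $\gamma_2=\gamma_1$, we may assume $\ell\ge2$. Since $\gamma_\ell\ge2$ and the event grows with $\lambda$, we may also assume $\lambda\le\sigma$. We construct a random contrast from many small cells, each of which may contain a slowly attracting maximum.

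Let $K$ be a large constant depending on $p$, and put
$$h=(C_1K\sigma)^{1/(\ell-1)},\qquad\omega=K\sigma/h,$$
with $C_1$ chosen below. We take $\sigma_0\le1/12$ so small that $h$ is small. Choose $M\ge ch^{-d}$ points $\Theta_j\in O(p)$ at mutual distances at least $10h$.

Near $\Theta_j$, use the linear function $\xi=\operatorname{skew}(\Theta\Theta_j^T)$, written in orthonormal coordinates as $(t,u)\in\mathbb R\times\mathbb R^{d-1}$. Its local inverse on $O(p)$ is $\chi(\xi)=(\xi+(I+\xi^2)^{1/2})\Theta_j$. Let $\zeta$ be smooth, equal to one on $[0,3]$ and zero on $[4,\infty)$. Define

$$b_j(\Theta)=\zeta\Big(\frac{\|\Theta-\Theta_j\|}h\Big)\Big(\alpha_jt+\frac\omega3t^3-\frac\omega2\|u\|^2\Big),\qquad\mathcal J=\tfrac14\|\Theta\|^2+\sum_jb_j,$$

where the $\alpha_j$ are independent and uniform on $[-K\sigma,K\sigma]$. The supports are disjoint, and $\|D^ib_j\|\le CK\sigma h^{1-i}$ for $1\le i\le\ell$. For large $C_1$ these bounds are at most $\frac14$. Hence $\mathcal J\in\mathcal C_\ell$ for every choice of the $\alpha_j$.

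Fix $A\in\mathbb B_\sigma$ and one cell. For $|t|,\|u\|\le h$ the cutoff equals one. The function $a=\langle A,\chi\rangle$ has derivatives of orders one to three bounded by $C\sigma$. For large $K$, the function $u\mapsto a(t,u)-\frac\omega2\|u\|^2$ has negative definite Hessian and an interior maximizer $u(t)$. Let $m(t)$ be its maximum value.

Differentiating $\omega u=\nabla_ua$ twice gives $\|u'\|,\|u''\|\le1$ for large $K$. Since $m'=\partial_ta(t,u(t))$, it follows that $|m'|,|m''|,|m'''|\le C_2\sigma$, with $C_2$ depending only on $p$. Take $K\ge4C_2+1$. The derivative of $\mathcal J_A$ along the curve $(t,u(t))$ is

$$F(t)=\alpha_j+\omega t^2+m'(t),\qquad\text{and}\qquad\omega\le F''\le3\omega .$$

Its minimizer $t_0$ does not depend on $\alpha_j$. It satisfies $|t_0|\le C_2\sigma/\omega\le h/4$ and $|F(t_0)-\alpha_j|\le2C_2\sigma$.

Put $\epsilon=\lambda^2/(1000\omega)$, so that $\epsilon\le\sigma$. The event $F(t_0)\in[-\epsilon,0)$ has probability
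$$q=\frac\epsilon{2K\sigma}\ge c\lambda^2h/\sigma^2.$$
On this event $F$ has a zero $t_*<t_0$ with $t_0-t_*\le\sqrt{2\epsilon/\omega}\le h/4$. At this zero,
$$0<-F'(t_*)\le3\sqrt{2\epsilon\omega}<\lambda/6 .$$

The point $\Theta_*=\chi(t_*,u(t_*))$ is critical. Its Hessian is negative definite, because the $u$-block is negative definite and its Schur complement is $F'(t_*)$. The Hessian form equals $F'(t_*)$ on the tangent vector $D\chi\,(1,u'(t_*))$, whose length is at least one. Hence $\mu_d(H)<\lambda/6$.

Also $\nabla\mathcal J_A(\Theta_*)=S\Theta_*$ with $S\succeq(\frac12-\frac14-\sigma)I\succeq I/6$. Lemma 2(b) now gives $\rho(\mathcal J_A)>1-\lambda$.

For fixed $A$ the cells are independent. At least one succeeds with probability at least

$$c\min\{1,Mq\}\ge c\min\{1,\lambda^2\sigma^{-2}h^{1-d}\}\ge c\min\{1,\lambda^2\sigma^{-\gamma_\ell}\}.$$

Average over $A$, and use Fubini's theorem to fix one choice of the $\alpha_j$. □

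The quantity $1/(1-\rho)$ measures the asymptotic number of iterations per digit of accuracy. By Theorem 2, its worst-case mean for small $\sigma$ has exact order $\sigma^{-\gamma_\ell/2}$. This order is $\sigma^{-(d+1)/2}$ both for general convex contrasts and for $C^2$ contrasts, so nondifferentiability does not change it. The exponent tends to $1$ as $\ell\to\infty$, in every dimension.

### 3.5. Special Case of Sample Contrasts

In practice the contrast is a sample average,

$$\mathcal J_N(\Theta)=\frac1N\sum_{t=1}^N\sum_{i=1}^pg\big((\Theta\mathbf x(t))_i\big).$$

Here the sampling noise can take the role of $A$. We make two assumptions.

- The nonlinearity $g$ is convex and real analytic, and is not a polynomial of degree at most two. Each of its derivatives grows at most polynomially. Examples are $u^4$ and $\log\cosh u$.
- The samples are i.i.d. with finite moments of all orders. Their density is continuous and positive at some point.

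The algorithm is (1) itself. In particular, the data are not whitened again with their sample covariance, and the Newton correction of FastICA is not used. Constants may now depend also on $g$, the sample distribution and $\delta$.

**Theorem 3.** *Under these assumptions, for every $\delta>0$, all $N$ and all $0<\lambda<1$,*

$$\mathbb P\{\rho(\mathcal J_N)>1-\lambda\}\le C\big(\lambda^2N^{1+\delta}+N^{-1}\big).$$

*In particular, with probability tending to one, all trajectories converge to stationary points with factor at most $1-N^{-1/2-\delta}$. For standard Gaussian samples $1-\rho(\mathcal J_N)=O_P(N^{-1/2})$, so the exponent $1/2$ cannot be lowered.*

*Proof:* We may assume that $N$ is large and $\lambda\le\frac14$. Put $\sigma=N^{-1/2}$ and $\mathcal J_0=\mathbb E\mathcal J_N$, which is $C^\infty$. Our aim is to verify (4).

*The fluctuation space.* For $z\in\mathbb R^p$, let $w(z)$ be the pair formed by the following linear and quadratic forms in $\Omega\in\mathfrak{so}(p)$, where $g'$ acts coordinatewise:

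$$g'(z)^T\Omega z,\qquad\sum_ig''(z_i)(\Omega z)_i^2+g'(z)^T\Omega^2z .$$

Then $Y:=(G,H)=N^{-1}\sum_tw(\Theta\mathbf x(t))$. Let $\mathcal V$ be the span of the values of $w$, and let $n=\dim\mathcal V$. We need two properties of $\mathcal V$.

First, $\mathcal V$ projects onto the whole gradient space. Indeed, if $g'(z)^T\Omega z$ vanishes identically, mixed differentiation gives $\Omega_{ij}(g''(z_i)-g''(z_j))=0$. Since $g''$ is not constant, $\Omega=0$.

Second, $(0,I)\in\mathcal V$. Give $z$ independent coordinates having the mean-zero law on $\{a,-b\}$, where $a,b>0$. Then

$$\mathbb Ew(z)=\frac{ab}{a+b}\big[bg''(a)+ag''(-b)-g'(a)+g'(-b)\big]\,(0,I).$$

If the bracket vanished for all $a,b>0$, applying $\partial_a\partial_b$ would give $g'''(a)=g'''(-b)$. Then $g'''$ would be constant, and hence zero by convexity. This case is excluded.

*A density bound.* Choose a ball on which the sample density lies between two positive constants, and fix $\Theta_0$. Since $w$ is analytic and $w(0)=0$, the ranges of $Dw$ over any ball span $\mathcal V$. Therefore
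$$(x_1,\dots,x_n)\mapsto\sum_tw(\Theta_0x_t)$$
is a submersion into $\mathcal V$ at some $n$-tuple of points of the chosen ball.

By the inverse function theorem, there is a small box $R$ around this tuple with the following property. Conditioned on a block of $n$ samples lying in $R$, the sum of the $w(\Theta\mathbf x(t))$ over the block has a bounded density on $\mathcal V$. The bound is uniform for $\Theta$ in a neighborhood of $\Theta_0$. Finitely many such neighborhoods cover $O(p)$.

Split the sample into two halves, and each half into blocks of $n$, leaving any remainder aside. Let $\mathcal E$ be the event that each half has at least $cN$ blocks in each of the finitely many boxes. For small $c$, Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le Ce^{-cN}$.

We use the following result of Bobkov and Chistyakov [16]. If $k$ independent vectors in $\mathbb R^n$ have densities at most $M$, their sum has density at most $(e/k)^{n/2}M$.

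Fix $\Theta$ and its box. Write $Y-\mathbb EY=Y_1+Y_2$, where $Y_1,Y_2$ are the independent, centered contributions of the two halves. Condition on which blocks lie in the box and on all remaining samples. By [16], each $Y_i$, restricted to the event that its half has at least $cN$ blocks in the box, has density at most $C\sigma^{-n}$.

Rosenthal's moment inequality gives $\mathbb P\{\|Y_i\|\ge x\}\le C_m(1+x/\sigma)^{-m}$ for every $m$. One of $Y_1,Y_2$ has at least half the norm of their sum. Hence, restricted to $\mathcal E$, the vector $Y-\mathbb EY$ has density at most

$$C_m\sigma^{-n}(1+\|y\|/\sigma)^{-m},\qquad y\in\mathcal V.\tag{7}$$

By the two properties of $\mathcal V$, we can choose linear coordinates on it consisting of $G$, a coordinate along $(0,I)$, and $n-d-1$ others. In any coordinate cube of side $\sigma$, the set $\{\|G\|\le\varepsilon,\ \mu_d(H)\le\lambda\}$ has volume at most $C\varepsilon^d\lambda\sigma^{n-d-1}$. Summing (7) over these cubes, with $m>n+2d$, proves (4).

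*The upper bound.* On $\mathcal E$, almost surely no critical point has singular Hessian. To see this, restrict to the event that $G$ and $H$ are $\Lambda$-Lipschitz in $\Theta$. A singular critical point would force $\|G\|\le\Lambda\varepsilon$ and $\mu_d(H)\le\Lambda\varepsilon$ at some point of an $\varepsilon$-net with $C\varepsilon^{-d}$ points. By (4), this has probability $O(\varepsilon)$ for fixed $N$ and $\Lambda$. Let $\varepsilon\to0$ and then $\Lambda\to\infty$.

The function $g$ is strictly convex and the samples almost surely span $\mathbb R^p$. So $\mathcal J_N$ is strictly convex. Its gradient on $O(p)$ is bounded by an average of i.i.d. variables of finite variance. It is therefore bounded by a constant $L$, except with probability $C/N$.

Outside these exceptional events, Lemmas 1 and 2(a) show that $\rho>1-\lambda$ requires a critical point with $0<\mu_d(H)<8L\lambda$. Apply Lemma 3 with $\ell$ so large that $\gamma_\ell/2\le1+\delta$. This gives the stated bound.

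*Sharpness.* For standard Gaussian samples, $\mathcal J_0$ is constant on $O(p)$. Integration by parts gives $\nabla\mathcal J_0(\Theta)\Theta^T=a_0I$, where $a_0=\mathbb Eg''(x_1)>0$. Every derivative of $\mathcal J_N-\mathcal J_0$ has mean square $O(1/N)$, uniformly on $O(p)$. By Sobolev embedding,
$$\sup_\Theta\|H\|=O_P(N^{-1/2}),\qquad\sup_\Theta\|\nabla\mathcal J_N(\Theta)\Theta^T-a_0I\|=O_P(N^{-1/2}).$$
With probability tending to one, a global maximizer therefore has $H\prec0$ and $S\succeq a_0I/2$. Lemma 2(b) gives $1-\rho(\mathcal J_N)=O_P(N^{-1/2})$. □
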